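# On the Maximum Rate of Networked Computation under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$, given by a DAG $\mathcal G$ of depth $\Delta$, is to be computed repeatedly on an undirected network $\mathcal N$ with $n$ nodes. Links have capacities and propagation delays. Computation is free, and an intermediate value may be computed at several nodes. We study $C(D)$, the largest rate obtainable by time sharing among embeddings of latency at most $D$. We determine, up to a factor $O(\log^2 n)$, how far the deadline must be relaxed before this rate can be approximated within a polylogarithmic factor.

For every $\mathcal G$ and $\mathcal N$ we find in polynomial time a schedule of rate $\Omega(C(D)/\log^3 n)$ and latency $O(\Delta\log^2 n)\,D$. The factor $\Delta$ is necessary. With latency below $\Delta D/30$, the rate cannot be approximated within any constant unless P = NP, nor within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms.

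When $\mathcal N$ is a tree, we obtain rate $\Omega(\epsilon\, C(D))$ with latency $(1+\epsilon)D$ at every depth. We also show that recomputation is essential to the general algorithm. If each value may be computed only once, then approximating the rate within any polynomial factor is NP-hard, even at depth three and with the deadline relaxed by a factor $\Omega(n)$.

**Index Terms:** In-network computation, computation rate, latency, recomputation, bicriteria approximation, packing linear program.

## I. Introduction

Consider a monitoring system or a query service in which data produced at several servers must be combined, again and again, into an answer at one sink. Computing parts of the answer inside the network reduces traffic and so raises the rate at which answers are produced. It also makes values take detours and wait for one another, and a late answer may be useless. This paper asks for the schedule of maximum rate among those that deliver every answer within a deadline.

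**Example 1.** Nodes $s$ and $t$ are joined by a link with capacity 256 bytes per slot and a delay of one slot. For each query, $s$ has a table $X$ of 256 one-byte entries, and $t$ has a similar table $Y$ and a byte $z_0$. The sink $t$ wants $z_8$, where $z_1=X[z_0]$, $z_2=Y[z_1]$, $z_3=X[z_2]$, and so on. Shipping $X$ to $t$ gives latency 1 and rate 1. Passing the pointers back and forth gives rate 32, but latency 8.

In a general network the routes, the places of computation and the amount of interaction all affect both quantities. It is natural to ask how well they can be chosen together.

### A. Rate and Delay of In-Network Computation

The rate of in-network computation was studied for symmetric functions in [1] and for tree-structured computation schemas in [2]. Vyavahare, Limaye, Diwan and Manjunath [3] considered an arbitrary DAG and allowed recomputation. They showed that the capacity is the value of a packing linear program, CALP. This program can be solved in polynomial time on two nodes and is MAX SNP-hard on three. Their approximation algorithms apply to *restricted* embeddings, in which each value is computed once.

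Delay has mostly been treated as a separate objective. Minimum delay and minimum cost embeddings are studied in [4], and a tradeoff between energy and latency in random networks is given in [5]. More recently, [6] gives throughput-optimal control for service DAGs, given an exact routine for mapping the DAG. The work in [7] computes bandwidth-optimal collectives and names delay as a next step.

Joint guarantees on length and delay are known for pure communication problems, such as shallow Steiner trees [8], oblivious routing [9] and network design [10]. In those problems the end points of each transmission are given. Here they must be chosen, and they constrain one another through $\mathcal G$. We know of no earlier polylogarithmic approximation for the rate of a general DAG under a deadline, even at constant depth.

### B. Hardness of Meeting a Deadline

We prove that the problem is as hard as Label Cover unless the deadline is relaxed by a factor proportional to the depth of $\mathcal G$ (Theorem 1 and Corollary 1). The analysis decodes lists of labels as in [11]. The load is spread over the links by permuting colors, an idea used in [12].

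For restricted embeddings the problem is much harder, already at depth three (Theorem 2). Thus the restriction that makes approximation possible in [3] prevents it once there is a deadline. This contrasts with balanced graph partitioning, where allowing replication makes approximation harder [13].

### C. Approximation Algorithms

For tree networks we give a constant factor approximation that exceeds the deadline by only a factor $1+\epsilon$ (Theorem 3).

Our main algorithm (Theorem 4) applies to every undirected network and every DAG. It loses $O(\log^3 n)$ in rate and $O(\Delta\log^2 n)$ in latency. Neither factor depends on the degrees, the weights or the capacities. For schemas of polylogarithmic depth, such as the FFT, sorting networks and matrix multiplication, both losses are polylogarithmic. Against schedules with $R$ rounds of interaction, $\Delta$ can be replaced by $O(R\log(nU))$, where $U$ is the ratio of the largest capacity to the smallest.

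We borrow three tools: metrics that mix length and delay [8]–[10], sparse partitions [14], [15], and the idea from 0-extension of rounding each vertex at its own scale [16]. The new ingredient is a relaxation built from test functions of place and time. Along a chain of dependencies, such a function can increase only through a transmission that is paid for. A single threshold then decides where every value is computed and recomputed. The partitions at different scales need not be nested.

## II. Notations and Problem Definition

The network $\mathcal N=(V,E)$ is a connected simple undirected graph with $n$ nodes and $m$ links. Link $e$ has a rational capacity $c(e)>0$ and a rational delay $\tau(e)\ge0$.

The schema $\mathcal G=(\Omega,\Gamma)$ is a DAG whose vertices we call *values*. Value $v$ has a positive integer weight $w(v)$, its size. Each source $v$ of $\mathcal G$ is located at a node $s(v)$. Every value has a path to the output $\omega$, which is required at the sink $s(\omega)=t$. The sources and $\omega$ are called *pinned*. We assume that some source is not at $t$. The depth $\Delta$ is the number of edges on a longest path of $\mathcal G$.

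### A. Embedding Definition

**Definition 1 (Embedding).** An embedding $\mathcal E$ assigns to each value $v$ a rooted forest $F_v$ in $\mathcal N$ with a nonempty set of roots $S_v$. The roots *generate* $v$, and all nodes of $F_v$ *hold* $v$. We require that

1. $S_v=\{s(v)\}$ if $v$ is pinned;
2. for each edge $uv\in\Gamma$, every node of $S_v$ holds $u$.

The load on a link is $r_{\mathcal E}(e)=\sum_{v:\,e\in F_v}w(v)$. The embedding is *restricted* if $|S_v|=1$ for all $v$.

An embedding records what a routing-computing scheme of [3] does with one realization of the data, after duplicate deliveries are removed.

### B. Latency and Rounds

**Definition 2.** If $z$ holds $v$, the time $T(v,z)$ and the round $\rho(v,z)$ are defined as follows.

1. If $v$ is a source and $z=s(v)$, both are zero.
2. If $v$ is not a source and $z\in S_v$, then $T(v,z)=\max_{uv\in\Gamma}T(u,z)$ and $\rho(v,z)=\max_{uv\in\Gamma}\rho(u,z)$.
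3. If $z$ has parent $y$ and root $z_0$ in $F_v$, then $T(v,z)=T(v,y)+\tau(yz)$ and $\rho(v,z)=\rho(v,z_0)+1$.

The *latency* of $\mathcal E$ is $T(\omega,t)$. Its number of *rounds* is $\rho(\omega,t)$, which is at most $\Delta$.

The delay of a link is a propagation or per-hop delay. Unlike the delay in [4], it does not grow with the size of the value.

**Remark 1.** We may delete every pair $(v,z)$ on which $(\omega,t)$ does not depend, and we assume this has been done. In an embedding of latency at most $D$, all times then lie in $[0,D]$, and every node used is within delay $D$ of $t$.

## III. Deadline Constrained LP (D-CALP)

Let $D>0$, let $R\ge1$ be an integer, and let $\mathbb E(D,R)$ be the set of embeddings with latency at most $D$ and at most $R$ rounds.

---

**Deadline Constrained Linear Program (D-CALP)**

**Objective:** Maximize $\sum_{\mathcal E\in\mathbb E(D,R)}x(\mathcal E)$ **subject to**

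1. Capacity constraints: $\sum_{\mathcal E}r_{\mathcal E}(e)\,x(\mathcal E)\le c(e)$ for all $e\in E$.
2. Non-negativity constraints: $x(\mathcal E)\ge0$.

---

We write $C(D,R)$ for the optimum and put $C(D)=C(D,\Delta)$. When all delays are zero, $C(D)$ is the capacity studied in [3].

A *schedule* is any non-negative weighting $x$ of embeddings that meets the capacity constraints. Its rate is its total weight. Its latency and number of rounds are the largest among the embeddings it uses. Suppose the delays and the $x(\mathcal E)$ are integers, and we launch $x(\mathcal E)$ realizations along each $\mathcal E$ in every slot. Then no link is overloaded, so every answer arrives within the latency of the schedule. Fractional weights describe the fluid limit of this scheme.

Given link lengths $\ell$, the *cost* of $\mathcal E$ is $\sum_e \ell(e)r_{\mathcal E}(e)$. As in [2], [3], maximizing rate reduces to minimizing cost. We need a version in which the oracle may violate the deadline, and we prove it by the method of [17].

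**Lemma 1.** *Let $C^*=C(D,R)>0$. Suppose that, for all positive lengths with $\max\ell/\min\ell\le 2mU$, an oracle returns an embedding whose cost is at most $\alpha$ times the minimum cost in $\mathbb E(D,R)$. Then a schedule of rate at least $C^*/(6\alpha)$, using only embeddings returned by the oracle, can be found in polynomial time.*

*Proof.* Start with $y(e)=1/c(e)$ and repeat the following step until $c(e)y(e)\ge2m^2$ for some $e$.

Put $Y=\sum_e c(e)y(e)$ and $\ell(e)=y(e)+Y/(m\,c(e))$. These lengths have ratio at most $2mU$. Call the oracle to get $\mathcal E$, and give it additional weight $\beta=\min_e c(e)/r_{\mathcal E}(e)$. Multiply each $y(e)$ by $1+\beta r_{\mathcal E}(e)/c(e)$.

Every step doubles some $y(e)$, so there are $O(m\log 2m)$ steps. Since $\sum_e c(e)\ell(e)=2Y$, some embedding in an optimal solution of D-CALP has cost at most $2Y/C^*$. Hence a step multiplies $Y$ by at most $1+2\alpha\beta/C^*$. As $Y$ grows from $m$ to at least $2m^2$, the total weight assigned is at least $C^*\ln(2m)/(2\alpha)$.

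At the end $c(e)y(e)<4m^2$ for all $e$. Since $1+a\ge2^a$ on $[0,1]$, the total load on $e$ is at most $2\log_2(2m)\,c(e)$. Dividing all weights by $2\log_2(2m)$ gives the schedule. ∎

## IV. Complexity of D-CALP

Petrank [18] proved that for some $\epsilon_0>0$ it is NP-hard to distinguish 3-colorable graphs (*yes* instances) from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic (*no* instances).

**Theorem 1.** *Given such a graph $H$ on $N$ vertices and integers $M\ge1$ and $\Lambda\ge2$, one can construct in time $(MN^{\log\Lambda})^{O(1)}$ an instance with unit delays, depth $\Delta=3M$ and deadline $D=5M$ such that:*

1. *if $H$ is a yes instance, then $C(D)\ge1$;*
2. *if $H$ is a no instance, then $C(D')\le1/\Lambda$ for every $D'<\Delta D/30$.*

*All weights and capacities are integers bounded by a polynomial in $n$.*

**Proof Outline:**

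1. We encode a Label Cover instance by two families of trees that share their leaves. One family is fast. The other is slow but has much larger capacity.
2. We turn a coloring of $H$ into a schedule of rate one.
3. We show that one kind of value is too heavy to leave its slow tree, while another kind is too urgent to leave its fast tree. The places where they meet yield a labeling.

### A. Step 1 of the proof

We may assume that $H$ has no isolated vertices. Let $A$ be the set of $k$-tuples of edges of $H$, and let $B$ be the set of $k$-tuples of vertices. A pair $ab\in A\times B$ is a *constraint* if $b_i$ is an end of $a_i$ for every $i$.

A label of $a$ gives distinct colors to the two ends of each $a_i$, independently for each $i$. So $a$ has $6^k$ labels. A label of $b$ is one of the $3^k$ tuples of colors. A label $\sigma$ of $a$ induces a label $\pi_{ab}(\sigma)$ of $b$, and the constraint is satisfied if $b$ receives this label.

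By the parallel repetition theorem [19], there is a constant $\gamma\in(0,1]$ such that, for a no instance, every labeling satisfies at most a $2^{-\gamma k}$ fraction of the constraints. Take the least $k$ with $2^{-\gamma k}<1/(1024\Lambda^2)$. Then $k=O(\log\Lambda)$.

*The network.* Besides $t$, there is a node $s_a$ for each $a\in A$ and a node $s_b$ for each $b\in B$. There is a hub $(a,\sigma)$ or $(b,\sigma')$ for each of their labels. There is a meeting node $(ab,\sigma)$ for each constraint $ab$ and each label $\sigma$ of $a$. The links are of three kinds.

- *Narrow* links join $t$ to every $s_a$ and to every meeting node.
- *Medium* links join $s_a$ to each $(a,\sigma)$, and $(a,\sigma)$ to each $(ab,\sigma)$.
- *Wide* links join $s_b$ to each of its hubs. In addition, each $(ab,\sigma)$ is joined to $(b,\pi_{ab}(\sigma))$ by its own *long path* of $M$ wide links.

The medium links form disjoint trees rooted at the nodes $s_a$. The wide links form disjoint trees rooted at the nodes $s_b$.

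*The schema.* The sources are $Z_0$ at $t$, a value $P_a$ at each $s_a$, and a value $Y_b$ at each $s_b$. Each *stage* $j=1,\dots,M$ has the following values:

- $X_{a,j}$ for each $a\in A$, with predecessors $P_a$ and $Z_{j-1}$;
- $G_{ab,j}$ for each constraint $ab$, with predecessors $X_{a,j}$ and $Y_b$;
- $Z_j$, whose predecessors are all the $G_{ab,j}$.

The output is $Z_M$, so the depth is $3M$.

*Weights and capacities.* The values $Z_j$ and $G_{ab,j}$ have weight 1. Let $c_0$ be their number, and put $Q=2\Lambda m6^k$. Define

$$W_1=Qc_0,\qquad c_1=MW_1/6^k,\qquad W_2=Qc_1,\qquad c_2=W_2/3^k,\qquad W_3=Qc_2 .$$

Narrow, medium and wide links have capacities $c_0\le c_1\le c_2$, respectively. The values $X_{a,j}$, $Y_b$ and $P_a$ have weights $W_1$, $W_2$ and $W_3$. Since $\Lambda\le6^k\le n$, all these numbers are polynomial in $n$.

### B. Step 2 of the proof

Let $H$ be properly 3-colored. Apply an independent uniform permutation of the colors in each of the $k$ coordinates. This gives a random labeling that satisfies all constraints, and in which the label of each vertex is uniform. Write $\sigma_a$ for the label of $a$.

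Given the labeling, generate $X_{a,j}$ at $s_a$, $G_{ab,j}$ at $(ab,\sigma_a)$, and $Z_j$ at $t$. Send $X_{a,j}$ down its medium tree and $Y_b$ down its wide tree to the meeting nodes that need them. Send the unit-weight values over narrow links.

Each $Y_b$ arrives at time $M+1$, and otherwise a stage takes four hops. The latency is therefore at most $5M$.

A medium link carries load $MW_1$ with probability $6^{-k}$ and is otherwise unused. A wide link carries load $W_2$ with probability at most $3^{-k}$ and is otherwise unused. A narrow link carries at most $c_0$. So this distribution over embeddings is a schedule of rate 1.

### C. Step 3 of the proof

Suppose a schedule has rate greater than $1/\Lambda$ and latency less than $\Delta D/30=M^2/2$. We show that $H$ is not a no instance.

Call an embedding *proper* if no $X_{a,j}$ uses a narrow link, no $Y_b$ uses a narrow or medium link, and no $P_a$ uses any link. An improper embedding has $r_{\mathcal E}(e)\ge Qc(e)$ for some $e$. Improper embeddings thus have total weight at most $m/Q\le1/(2\Lambda)$, and proper ones have total weight at least $1/(2\Lambda)$.

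Fix a proper embedding. Let $\Sigma_j(a)$ be the set of labels $\sigma$ such that $X_{a,j}$ uses the link from $s_a$ to $(a,\sigma)$. Define $\Sigma(b)$ in the same way from $Y_b$.

Let $T_j$ be the earliest time at which any node generates $Z_j$. Then $0=T_0\le\dots\le T_M<M^2/2$. Call stage $j$ *quick* if $T_j-T_{j-1}<M$. At least half of the stages are quick.

**Lemma 2.** *If stage $j$ is quick, then for every constraint $ab$ there is $\sigma\in\Sigma_j(a)$ with $\pi_{ab}(\sigma)\in\Sigma(b)$.*

*Proof.* Some node $z$ generates $G_{ab,j}$ by time $T_j$. It holds $Y_b$, so it lies in the wide tree of $s_b$.

Since $P_a$ does not move, $X_{a,j}$ is generated only at $s_a$, and not before time $T_{j-1}$. It therefore reaches $z$ along fewer than $M$ links, none of them narrow. Such a route cannot traverse a whole long path. Hence it passes through a hub $(a,\sigma)$ to a meeting node $(ab',\sigma)$, and it ends on the long path of that node, short of the far end.

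That long path lies in the wide tree of $s_{b'}$, so $b'=b$. The value $Y_b$ can reach it only through the hub $(b,\pi_{ab}(\sigma))$. ∎

Now choose a proper embedding with probability proportional to its weight, and choose $j$ uniformly. Summing the capacity constraints of the medium links at $s_a$ gives

$$\frac1{2\Lambda}\,MW_1\,\mathbf E|\Sigma_j(a)|\le 6^kc_1=MW_1 .$$

So $\mathbf E|\Sigma_j(a)|\le2\Lambda$ for every $a$. The wide links at $s_b$ likewise give $\mathbf E|\Sigma(b)|\le2\Lambda$ for every $b$.

Fix a constraint $ab$. By Markov's inequality, with probability at least $\frac12-\frac18-\frac18=\frac14$ the stage is quick and both lists have size at most $16\Lambda$. Give each vertex a uniformly random label from its list, or any label if the list is empty. By Lemma 2, $ab$ is satisfied with probability at least $\frac14(16\Lambda)^{-2}>2^{-\gamma k}$. Hence $H$ is not a no instance, which proves Theorem 1. ∎

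**Corollary 1.** *Fix $\epsilon\in(0,1)$, and consider polynomial time algorithms that output a schedule of latency less than $\Delta D/30$.*

1. *Unless P = NP, none guarantees rate $\Omega(C(D))$.*
2. *Unless NP has quasi-polynomial time algorithms, none guarantees rate $C(D)/2^{\log^{1-\epsilon}n}$.*

*Both statements hold for each fixed depth $\Delta=3M$, and also for instances with $\Delta\ge n^{1-\epsilon}$.*

*Proof.* In Theorem 1, $n\le MN'$ with $N'=N^{O(\log\Lambda)}$. Take $M$ fixed, or take $M=N'^{\lceil1/\epsilon\rceil}$, which gives $\Delta\ge n^{1-\epsilon}$. For the first statement let $\Lambda$ be a large constant. For the second let $\log\Lambda=\lceil\log^{1/\epsilon}N\rceil$. Then $\log n=O(\log^{1+1/\epsilon}N)$, so $\log^{1-\epsilon}n=o(\log\Lambda)$. ∎

### D. Restricted embeddings

Let $C'(D)$ be defined like $C(D)$, but using only restricted embeddings.

**Theorem 2.** *For unit delays and schemas of depth three, it is NP-hard to distinguish $C'(3)\ge1$ from $C'((n-4)/6)\le1/\Lambda$. Here $n=3M+4$, where $M\ge1$ may be fixed or polynomially large. Weights and capacities are written in binary, and $\Lambda$ may be any positive integer with polynomially many bits.*

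*Proof.* It is NP-complete to decide whether a partial 3-coloring of a bipartite graph extends to a proper 3-coloring [20]. Let the sides be $A$ and $B$. We may assume that every component has an edge and a precolored vertex.

The network has three paths $\Pi_1,\Pi_2,\Pi_3$ of $M$ wide links each, joined into a ring by three medium links. Let $e_i$ be the medium link that does not touch $\Pi_i$. Narrow links join $t$ to every node of the ring.

The schema has a unit-weight source $Z$ at $t$ and the following values.

- For $a\in A$ there is a value $X_a$ of weight $W_1$. If $a$ is precolored $i$, it is a source at an end of $e_i$.
- For $b\in B$ there is a value $Y_b$ of weight $W_2$. If $b$ is precolored $i$, it is a source on $\Pi_i$.
- For each edge $ab$ there are values $Y_{ab,1},\dots,Y_{ab,M}$ of weight $W_2$.

Each of these that is not a source has the single predecessor $Z$. For each edge $ab$, and each two consecutive values in the sequence $Y_b,Y_{ab,1},\dots,Y_{ab,M},X_a$, add a unit-weight *tie* with these two predecessors. The ties are the predecessors of $\omega$.

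Let $c_0$ be the number of unit-weight values and let $Q=m\Lambda$. Put $W_1=Qc_0$, $c_1=|A|W_1$ and $W_2=Qc_1$. Narrow and medium links have capacities $c_0$ and $c_1$. The capacity of a wide link is the total weight of all values.

*Forward direction.* Let $\chi$ be a proper extension. Generate $X_a$ at an end of $e_{\chi(a)}$ and $Y_b$ on $\Pi_{\chi(b)}$. For an edge $ab$, the path $\Pi_{\chi(b)}$ contains an end of $e_{\chi(a)}$. Place the values $Y_{ab,j}$ along this path so that they lead from $Y_b$ to that end, with consecutive values at equal or adjacent nodes. One hop distributes $Z$, a second brings the inputs of each tie together, and a third brings the ties to $t$. In the second hop only $X$-values cross medium links. The loads are within the capacities, so $C'(3)\ge1$.

*Backward direction.* Suppose $C'(M/2)>1/\Lambda=m/Q$. As in Step 3, some restricted embedding of latency at most $M/2$ sends no $X$-value over a narrow link and no $Y$-value over a narrow or medium link.

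Each such value is held on a single tree, so it is held only at $t$ or only on the ring. The two inputs of a tie are held at a common node. Since every component has a precolored vertex, all these values are on the ring. Moreover, $Y_b$ and all the $Y_{ab,j}$ are held within one path $\Pi_i$. Give $b$ the color $i$.

The nodes holding $X_a$ lie in an arc of at most $M$ links centered at its root. This arc meets the path of each neighbor of $a$. An arc meeting all three paths has at least $M+2$ links, so some color is free for $a$. If $a$ is precolored $i$, then $i$ is free, because $\Pi_i$ is $M+1$ links away from $e_i$ along the ring. So the coloring extends. ∎

## V. Algorithm for $\mathcal N$ a Tree

The proof of Theorem 1 uses the choice between fast and slow routes. When routes are unique, the dependence on depth disappears. This case also shows the rounding idea in its simplest form. A low threshold lets both sides of a link generate a value whenever the relaxation is undecided, so the value is sent only when the relaxation has nearly paid its delay.

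**Theorem 3.** *If $\mathcal N$ is a tree, then for every $\mathcal G$ and every $\epsilon\in(0,1]$, a schedule of rate $\Omega(\epsilon\,C(D))$ and latency at most $(1+\epsilon)D$ can be found in polynomial time.*

*Proof.* We may assume $C(D)>0$, and we give an oracle for Lemma 1. Given an embedding of latency at most $D$, define three kinds of quantities.

- $f_u(e)$ indicates that $e\in F_u$.
- For adjacent nodes $z,y$, $p_{zy}(v)$ indicates that $S_v$ meets $z$'s side of the link $zy$.
- $t_z(v)=\min_{y\in S_v}\bigl(T(v,y)+\tau(y,z)\bigr)$, where $\tau(y,z)$ is the delay of the path from $y$ to $z$.

They satisfy the following linear constraints.

1. $f\ge0$ and $0\le p\le1$, and $p_{zy}(v)$ has its known value when $v$ is pinned.
2. $p_{zy}(v)+p_{yz}(v)\ge1$.
3. $p_{zy}(v)\le p_{yy'}(v)$ for each path $z,y,y'$.
4. $p_{zy}(v)\le p_{zy}(u)+f_u(zy)$ for $uv\in\Gamma$.
5. $0\le t_z(u)\le t_z(v)$ for $uv\in\Gamma$, and $t_t(\omega)\le D$.
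6. $t_z(v)-t_y(v)\ge(1-2p_{zy}(v))\,\tau(zy)$.

Constraint 5 holds because each $y\in S_v$ has $t_y(u)\le T(u,y)\le T(v,y)$. In constraint 6, the left side equals $\tau(zy)$ if $p_{zy}(v)=0$, and it is always at least $-\tau(zy)$.

Minimize $\sum_{u,e}w(u)\ell(e)f_u(e)$ subject to these constraints. Choose $\theta$ uniformly in $(0,\theta_0]$, where $\theta_0=\epsilon/(2+2\epsilon)$. Let $S_v$ be the set of nodes $z$ with $p_{zy}(v)\ge\theta$ for all neighbors $y$. For pinned $v$ this is $\{s(v)\}$.

Every other node $z$ chooses as its parent for $v$ a neighbor $y$ with $p_{zy}(v)<\theta$. By constraint 2 no two nodes choose each other, so following parents leads to $S_v$. Let $F_u$ consist of $S_u$ and the parent paths from all nodes that generate a successor of $u$. This is an embedding.

*Cost.* Suppose one of these paths starts in $S_v$ and steps from $z$ to $y$. Applying constraint 3 along the path gives $p_{zy}(u)<\theta\le p_{zy}(v)$. By constraint 4, $\theta$ then lies in an interval of length $f_u(zy)$ that does not depend on $v$. Counting both directions, $\Pr[e\in F_u]\le2f_u(e)/\theta_0\le8f_u(e)/\epsilon$. There are only polynomially many distinct thresholds, and we take the best.

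*Latency.* If $y$ is the parent of $z$ for $v$, constraint 6 gives $\tau(zy)\le(1+\epsilon)(t_z(v)-t_y(v))$. With constraint 5, induction along Definition 2 gives $T(v,z)\le(1+\epsilon)t_z(v)$. In particular $T(\omega,t)\le(1+\epsilon)D$. ∎

## VI. Approximate Algorithm for Arbitrary $\mathcal N$

**Theorem 4.** *Given $\mathcal N$, $\mathcal G$, $D$ and $R$, a deterministic polynomial time algorithm finds a schedule of rate $\Omega(C(D,R)/\log^3n)$ that has at most*

$$R'=\min\{\Delta,\ O(R\log(nU))\}$$

*rounds and latency $O(R'\log^2n)\,D$. In particular, it finds a schedule of rate $\Omega(C(D)/\log^3n)$ and latency $O(\Delta\log^2n)\,D$.*

By Lemma 1 it suffices to prove the following statement about one-shot computation.

**Theorem 5.** *Suppose $\mathbb E(D,R)$ is nonempty and the lengths $\ell$ are positive. In deterministic polynomial time one can find an embedding whose cost is $O(\log^3n)$ times the minimum cost in $\mathbb E(D,R)$. It has at most $R'=\min\{\Delta,6(L+1)R\}$ rounds and latency $O(R'\log^2n)\,D$, where $L=O(\log(n\max\ell/\min\ell))$.*

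**Proof Outline:**

1. At each length scale we partition the network into cells of small length and delay. The center of each cell acts as a processor.
2. We solve an LP that records whether each value is generated near to, or far from, each node at each scale.
3. A threshold decides which cells compute which values. Missing inputs are routed through cells of larger scale.
4. We bound the cost, and then the rounds and the latency.

### A. Scales and cells

Delete the nodes whose delay distance from $t$ exceeds $D$. By Remark 1 no embedding in $\mathbb E(D,R)$ uses them. The remaining nodes keep their fastest paths to $t$.

Scale the lengths so that $\min\ell=9$, and put $L=\lceil\log_2(n\max\ell)\rceil$. For each *scale* $i=0,\dots,L$ define

$$\lambda_i(e)=\begin{cases}\ell(e)/2^i&\text{if }\ell(e)>2^i/n,\\ 0&\text{otherwise.}\end{cases}$$

Let $d_i$ be the shortest path pseudometric for the link weights $\lambda_i(e)+\tau(e)/D$. Then $d_0\ge d_1\ge\dots\ge d_L$. Distinct nodes are at $d_0$-distance at least 9, and $d_L(t,z)\le1$ for all $z$. Separating the scales with $2^i\le\ell(e)$ from the rest gives

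$$\sum_i2^i\min\{1,\lambda_i(e)\}\le(2+\lceil\log_2n\rceil)\,\ell(e).\tag{1}$$

We use the sparse cover theorem of [14]. For an $n$-point pseudometric and a radius $r$, it gives in polynomial time a family of sets of diameter $O(r\log n)$. Every ball of radius $r$ is contained in one of the sets, and every point lies in $O(\log n)$ of them. Assigning each point to a set that contains its ball yields a partition in which every ball of radius $r$ meets $O(\log n)$ parts [15].

Apply this to each $d_i$ with $r=8$, and call the parts *cells of scale $i$*. For some $\delta,\mu=O(\log n)$:

- every cell of scale $i$ has $d_i$-diameter at most $\delta$;
- every $d_i$-ball of radius 8 meets at most $\mu$ cells of scale $i$.

At scale 0 we take the singletons, and at scale $L$ the single cell $V$. Both choices satisfy these bounds. Cells of different scales are regarded as distinct. Fix a *center* in each cell, and let $K_i(y)$ denote the cell of scale $i$ that contains $y$.

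Put $\eta=2\delta+8$. For each scale $i$ and each two nodes at $d_i$-distance at most $\eta$, fix a simple $d_i$-shortest path between them. We call it a *segment of scale $i$*. It has length at most $(\eta+1)2^i$ and delay at most $\eta D$.

### B. The LP relaxation

The variables are $f_u(e)\ge0$, $\varphi(v)\in[0,R]$ and $p_{y,i}(v),q_{y,i}(v)\in[0,1]$, for all values $u,v$, links $e$, nodes $y$ and scales $i$. Informally, $p_{y,i}(v)$ says that $v$ is generated near $y$, and $q_{y,i}(v)$ says that it is generated far from $y$. Both may be true. The variable $\varphi(v)$ is the first round in which $v$ is generated. Define

$$\xi_i(u)=\sum_e\min\{1,\lambda_i(e)\}\,f_u(e).$$

Let $\xi_{y,i}(u)$ be the same sum restricted to the links that have an end within $d_i$-distance 5 of $y$.

---

**Objective:** Minimize $\sum_u w(u)\sum_e\ell(e)f_u(e)$ **subject to**

1. Pinning constraints: if $v$ is pinned, then $q_{s(v),0}(v)=0$, and $p_{y,0}(v)=0$ for $y\ne s(v)$. For every $v$, $q_{t,L}(v)=0$.
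2. Transport constraints: for $uv\in\Gamma$,
$$p_{y,i}(v)\le p_{y,i}(u)+\xi_{y,i}(u),\qquad q_{y,i}(v)\le q_{y,i}(u)+\xi_{y,i}(u).$$
3. Scale constraints: $p_{y,i}(v)\le p_{y,i+1}(v)$ and $q_{y,i}(v)\ge q_{y,i+1}(v)$.
4. Separation constraints: $p_{y,i}(v)\le q_{y',i}(v)$ whenever $d_i(y,y')\ge8$.
5. Round constraints: if $u=v$ or $u$ is an ancestor of $v$,
$$\varphi(v)-\varphi(u)\ge\max\{0,\ 1-p_{y,i}(u)-q_{y,i}(v)\}.$$

---

The LP has polynomial size. Taking $u=v$ in the round constraints gives

$$p_{y,i}(v)+q_{y,i}(v)\ge1.\tag{2}$$

**Lemma 3.** *Every embedding in $\mathbb E(D,R)$ gives a feasible solution whose objective value is its cost.*

*Proof.* Write $[a]=\min\{1,\max\{0,a\}\}$. For a node $z$ and a time $T\in[0,D]$, define the test functions

$$\mathrm{near}_{y,i}(z,T)=[\,5-d_i(y,z)-T/D\,],\qquad \mathrm{far}_{y,i}(z,T)=[\,d_i(y,z)-1-T/D\,].$$

Both are non-increasing in $T$. Whatever the value of $T$:

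- $\mathrm{near}$ is 1 when $d_i(y,z)\le3$, and 0 when $d_i(y,z)\ge5$;
- $\mathrm{far}$ is 0 when $d_i(y,z)\le1$, and 1 when $d_i(y,z)\ge3$.

Let $f_u(e)$ indicate that $e\in F_u$, and put

$$p_{y,i}(v)=\max_{z\in S_v}\mathrm{near}_{y,i}(z,T(v,z)),\quad q_{y,i}(v)=\max_{z\in S_v}\mathrm{far}_{y,i}(z,T(v,z)),\quad \varphi(v)=\min_{z\in S_v}\rho(v,z).$$

The pinning and scale constraints follow from the properties of the $d_i$. For the separation constraints, if $\mathrm{near}_{y,i}$ is positive at $z$, then $d_i(y',z)>3$, so $\mathrm{far}_{y',i}$ is 1 at $z$.

*Transport.* Let $\psi$ be either test function and let $z\in S_v$. Then $z$ holds $u$, and $\psi(z,T(v,z))\le\psi(z,T(u,z))$. Follow the path in $F_u$ from its root to $z$. Across a link $e$, the distance from $y$ changes by at most $\lambda_i(e)+\tau(e)/D$, while $T/D$ increases by exactly $\tau(e)/D$. So $\psi$ increases by at most $\min\{1,\lambda_i(e)\}$. It does not change if both ends of $e$ are farther than 5 from $y$. Summing along the path gives the constraints.

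*Rounds.* Every node $z$ holding $u$ has $\rho(u,z)\ge\varphi(u)$, and equality implies $z\in S_u$. So $\varphi$ is an integer-valued function that does not decrease along $\mathcal G$, and it is at most $\varphi(\omega)\le R$. Only the case $\varphi(u)=\varphi(v)$ remains. Take $z\in S_v$ with $\rho(v,z)=\varphi(v)$, and walk backward along a path from $u$ to $v$. Equality holds at each step, so $z$ generates every value on the path, including $u$. If $d_i(y,z)\le3$ then $p_{y,i}(u)=1$. Otherwise $q_{y,i}(v)=1$. ∎

### C. Rounding

Take an optimal solution of the LP and choose $\theta$ uniformly in $(0,1/3]$.

**Placement.** Put $\bar q_i(v)=\min_yq_{y,i}(v)$. This is non-increasing in $i$ and is zero for $i=L$. The *level* of $v$ is

$$\mathrm{lev}(v)=\min\{i:\bar q_i(v)<\theta\}.$$

Let $y(v)$ be a node attaining $\bar q_{\mathrm{lev}(v)}(v)$. The *home* of $v$ is the cell $K_{\mathrm{lev}(v)}(y(v))$.

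For a cell $K$ of scale $i$, put $p_K(v)=\max_{y\in K}p_{y,i}(v)$. We use three terms.

- $K$ is *supplied* with $v$ if $p_K(v)\ge\theta$.
- $K$ *computes* $v$ if it is supplied with $v$ and $i\le\mathrm{lev}(v)$. The computation takes place at the center of $K$.
- $K$ *requests* $u$ if it computes a successor of $u$ but does not compute $u$.

By (2), the home of $v$ computes $v$, and the cell of scale $L$ is supplied with every value. A pinned value $v$ has level 0 and is computed only by the cell $\{s(v)\}$.

**Lemma 4.** *Let $i>\mathrm{lev}(u)$. At most $\mu$ cells of scale $i$ are supplied with $u$. The center of each is joined to the center of the home of $u$ by a segment of scale $i$.*

*Proof.* Such a cell contains a node $y$ with $p_{y,i}(u)\ge\theta>q_{y(u),i}(u)$. The separation constraints give $d_i(y,y(u))<8$, which proves the first claim. Since $d_i\le d_{\mathrm{lev}(u)}$, the two centers are at $d_i$-distance at most $\delta+8+\delta$. ∎

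**Routing.** Fix a value $u$. We connect each cell $K$ that requests $u$ to a cell that computes $u$, called its *server*. Segments between cells always join their centers.

Let $i$ be the scale of $K$. Choose a successor $v$ of $u$ that $K$ computes, and a *witness* $y\in K$ with $p_{y,i}(v)\ge\theta$. The *target* of the request is the least $j\ge i$ such that $K_j(y)$ is supplied with $u$.

*Case 1: $j=i$.* Here $K$ is supplied with $u$ but does not compute it. So $\mathrm{lev}(u)<i\le\mathrm{lev}(v)$. We join $K$ to the home of $u$ by Lemma 4, and the home is the server.

*Case 2: $j>i$.* Put $h=2\lceil\log_2n\rceil$ and $k_0=\max\{i,j-h\}$. We say that the request *activates* the cells $K_k(y)$ for $k_0\le k<j$.

Requests must share routes, so we give each activated cell a single next cell. Let $K'$ be an activated cell of scale $k$. Among the requests for $u$ that activate it, choose one with the least target. Let $j(K')$ be this target and $y'$ its witness. Put $\mathrm{next}(K')=K_{k+1}(y')$. The two cells share $y'$, so a segment of scale $k+1$ joins them.

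Either $\mathrm{next}(K')$ is supplied with $u$, or the same request activates it. In the second case $j(\mathrm{next}(K'))\le j(K')$. Hence, starting from $K_{k_0}(y)$, the map $\mathrm{next}$ reaches a supplied cell $K^*$ of some scale in $(k_0,j]$. This takes at most $h$ steps.

The route of the request has three parts.

1. If $k_0>i$, an *entry* segment of scale $k_0=j-h$ leads from $K$ to $K_{k_0}(y)$. It exists because these cells share $y$.
2. The segments given by $\mathrm{next}$ lead to $K^*$.
3. If $K^*$ computes $u$, it is the server. Otherwise one more segment, given by Lemma 4, leads to the home of $u$, which is the server.

In both cases the route has at most $h+2$ segments. Its delay is therefore at most

$$D_1=(h+2)\,\eta D=O(\log^2n)\,D.$$

Let $E_u$ be the set of all links on the routes for $u$.

### D. The cost

**Lemma 5.** $\mathbf E[\ell(E_u)]=O(\log^3n)\sum_e\ell(e)f_u(e)$.

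*Proof.* We charge the segments to two kinds of events.

Call a cell $K$ *cut* if $p_K(u)<\theta\le p_K(v)$ for some successor $v$ of $u$. By the scale constraints and the definition of the target, every activated cell is cut. If a cell $K$ of scale $k$ is cut, the transport constraints give

$$p_K(u)<\theta\le p_K(u)+\max_{y\in K}\xi_{y,k}(u).$$

For each link, at most $2\mu$ cells come within distance 5 of one of its ends. The density of $\theta$ is 3. So the number $N_k$ of cut cells of scale $k$ satisfies $\mathbf E N_k\le6\mu\,\xi_k(u)$.

Let $I_k$ indicate that $\mathrm{lev}(u)\le k<\mathrm{lev}(v)$ for some successor $v$ of $u$. In that event

$$\bar q_k(u)<\theta\le\bar q_k(v)\le\bar q_k(u)+\xi_k(u).$$

So $\mathbf E I_k\le3\,\xi_k(u)$.

We now count the segments.

- Case 1 uses segments of scale $k+1$ only if $I_k=1$. By Lemma 4 it uses at most $\mu$ of them.
- Each activated cell $K'$ of scale $k$ accounts for at most two segments of scale $k+1$. One leads to $\mathrm{next}(K')$, and one may lead from there to the home.
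- Requests with target $k+1$ use at most $n^2$ distinct entry segments, all of scale $k+1-h$. Their total length is at most $(\eta+1)2^{k+1}$. If there is any such segment, then $N_k\ge1$.

Therefore

$$\ell(E_u)\le(\eta+1)\sum_k2^{k+1}\,(3N_k+\mu I_k).$$

The expectation is at most $42(\eta+1)\mu\sum_k2^k\xi_k(u)$. Inequality (1) completes the proof. ∎

### E. Rounds and latency

A *chain* of length $r$ is a sequence $(K^0,v_0),\dots,(K^r,v_r)$ with the following properties. Each $K^a$ computes $v_a$. For $a<r$, the value $v_{a+1}$ is a proper ancestor of $v_a$, it is requested by $K^a$, and $K^{a+1}$ is the server of this request.

**Lemma 6.** *Every chain has length at most $R'=\min\{\Delta,6(L+1)R\}$.*

*Proof.* The bound $\Delta$ is immediate. Along a chain, $\varphi(v_a)$ does not increase and stays in $[0,R]$. So it suffices to show that it falls by more than $1/3$ in any $2L+2$ consecutive steps. Suppose it falls by at most $1/3$.

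Each step either raises the scale of the cell or arrives at the home of the requested value. So one of the first $L+1$ steps arrives at a pair $(K^a,v_a)$ in which $K^a$ is the home of $v_a$. Put $y=y(v_a)$ and $i=\mathrm{lev}(v_a)$. The round constraint gives

$$p_{y,i}(v_{a+1})\ge1-q_{y,i}(v_a)-\tfrac13>\tfrac23-\theta\ge\theta.$$

Thus $K^a$ is supplied with $v_{a+1}$, and its request falls under Case 1. Then $K^{a+1}$ is the home of $v_{a+1}$ and has a strictly smaller scale. The argument applies again at $K^{a+1}$, and so on. The scale falls in $L+1$ consecutive steps, which is impossible. ∎

*Proof of Theorem 5.* Run the following protocol in synchronous rounds of duration $D_1$. At time zero and at the end of each round, every cell evaluates, in topological order, those values that it computes and whose inputs it has. In the round after a server evaluates $u$, it sends $u$ along the routes to the cells that it serves. If a value is evaluated at the end of round $r$, then tracing back its last-arriving inputs gives a chain of length $r$. By Lemma 6, $t$ has $\omega$ after at most $R'$ rounds.

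Order the events by round and time, breaking ties in causal order. For each value $v$ and node $z$, keep only the first event by which $z$ obtains $v$. If this event is an evaluation, make $z$ a root of $F_v$. Otherwise make the sending neighbor its parent. This gives an embedding with $F_v\subseteq E_v$.

By induction on the events, $T(v,z)$ and $\rho(v,z)$ are at most the time and the round of the event that was kept. For $\rho$, observe that a node sending $v$ in round $r$ first obtained it either by a reception in a round at most $r$, or by an evaluation at the end of an earlier round. So the embedding has at most $R'$ rounds and latency at most $R'D_1$.

By Lemmas 3 and 5, the expectation of $\sum_uw(u)\ell(E_u)$ is $O(\log^3n)$ times the minimum cost in $\mathbb E(D,R)$. With ties broken by a fixed rule, the construction depends on $\theta$ only through its comparisons with the polynomially many numbers $p_{y,i}(v)$ and $q_{y,i}(v)$. We try one threshold from each resulting interval and keep the cheapest embedding. This proves Theorem 5, and with it Theorem 4. ∎

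Table I collects the results.

**Table I.** Approximability of the maximum rate under a deadline $D$.

| Setting | Latency allowed | Factor lost in rate | Result |
|---|---|---|---|
| Arbitrary $\mathcal N$, $\mathcal G$ | $O(\Delta\log^2n)\,D$ | $O(\log^3n)$ | Theorem 4 |
| Arbitrary $\mathcal N$, $\mathcal G$ | below $\Delta D/30$ | $2^{\log^{1-\epsilon}n}$ is quasi-NP-hard | Corollary 1 |
| Compared with $R$-round schedules | $O(R\log(nU)\log^2n)\,D$ | $O(\log^3n)$ | Theorem 4 |
| $\mathcal N$ a tree | $(1+\epsilon)D$ | $O(1/\epsilon)$ | Theorem 3 |
| Restricted embeddings, $\Delta=D=3$ | $(n-4)/6$ | any polynomial is NP-hard | Theorem 2 |

## VII. Discussion

We studied the maximum rate of computing a DAG on an undirected network under a deadline. Unless NP has quasi-polynomial time algorithms, the relaxation of the deadline needed for a polylogarithmic approximation of the rate lies between $\Delta/30$ and $O(\Delta\log^2n)$. It would be interesting to close this gap, and to decide whether $O(R)$ rounds suffice in Theorem 4. It is also open which networks other than trees allow a guarantee independent of depth.

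Our algorithms assume that computation is free and that the delay of a link does not depend on the size of the value. The rate guarantees rely on time sharing over many realizations. They do not cover processors of limited speed, or the completion time of a single realization whose values queue for links.
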